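\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Hit}{{\sf Hit}}
\newcommand{\MinHit}{{\sf MinHit}}
\newcommand{\Prop}{{\sf Prop}}
\newcommand{\DR}{{\sf DR}}
\newcommand{\OPT}{{\sf OPT}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\PPAD}{\mathcal{PPAD}}
\newcommand{\ER}{\exists\mathbb{R}}

\begin{document}

\title{\bf What Are the Worst and the Best Equilibria\\ of Selfish Defenders?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the security game of Mavronicolas, Monien and Papadopoulou, each {\it attacker} picks a host, each of $\delta$ selfish {\it defenders} picks a link, and the defenders who catch an attacker split the reward equally. Their work left open the worst-case Nash equilibria, the effect of other reward-sharing schemes, and the complexity of equilibria. We treat these questions for links and, more generally, for defenders who pick {\it subnetworks} from explicit lists.
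\begin{itemize}
\item If all defenders have the same list, then the worst Nash equilibrium catches {\em exactly} the fraction $1-(1-1/\rho)^{\delta}$ of the attackers, where $\rho$ is the fractional cover number of the list. Such an equilibrium is computable in polynomial time. No scheme whose payments depend only on who catches the attacker has a better worst case.
\item Even with different lists, every Nash equilibrium achieves at least $1-1/e$ times the protection of an optimal centralized defense. However, finding one is $\PPAD$-hard for two defenders with different lists of subnetworks.
\item Deciding whether some Nash equilibrium reaches a given protection is complete for the Existential Theory of the Reals, for two defenders with the same list of subnetworks. For links, it is $\NP$-hard for every fixed $\delta\ge2$. For subnetworks and unrestricted $\delta$, no polynomial time algorithm approximates the best equilibrium within a constant factor below $e/(e-1)$, unless $\mathcal{P}=\NP$; the worst equilibrium already achieves the factor $e/(e-1)$.
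\end{itemize}
\end{abstract}

\section{Introduction}

\subsection{The Model and its Rationale}

Mavronicolas, Monien and Papadopoulou~\cite{MMP08} proposed a game for networks whose protection is left to competing agents. Each of $\alpha$ attackers picks a vertex of a graph $G=\langle V,E\rangle$ and wishes to escape. Each of $\delta$ defenders picks an edge and catches the attackers on its endpoints. A defender who catches an attacker together with others earns only her {\it fair share}. The {\it Defense-Ratio} of a Nash equilibrium is the inverse of the expected fraction of attackers caught.

The Defense-Ratio is at least $\max\{1,|V|/2\delta\}$, and the graphs on which some Nash equilibrium meets this bound are characterized in~\cite{MMP08}. These {\it Defense-Optimal} graphs are special; for $\delta\le|V|/2$, for instance, $\delta$ has to divide $|V|$. The characterization does not say how much is lost on the other graphs, or in the other equilibria. The owner of a network chooses neither, and so she needs a guarantee that holds for every graph and every equilibrium.

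Links were adopted in~\cite{MMP08} as the simplest case of security software running on a subnetwork. We work with the general case: each defender has a list of subsets of $V$, from which she picks one. The defenders are {\it identical} if their lists coincide. The original game is that of identical defenders with the list $E$.

\subsection{Contribution}

Three directions are proposed at the end of~\cite{MMP08}: worst-case equilibria, alternative sharing schemes, and complexity. Our results on them are as follows.

\begin{itemize}
\item \underline{Worst-case equilibria.} For identical defenders whose list has fractional cover number $\rho$, the largest Defense-Ratio of a Nash equilibrium is exactly
\[
\frac{1}{1-(1-1/\rho)^{\delta}}
\]
(Theorem~\ref{thm:worst}). This is an identity for each instance. For a graph, $\rho$ is $|V|$ minus the fractional matching number. Divisibility plays no role, and all Defense-Ratios lie in the interval $[\rho/\delta,\ \rho/\delta+1)$.

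For arbitrary defenders, every Nash equilibrium is within the factor $e/(e-1)$ of an optimal centralized defense (Theorem~\ref{thm:general}). The tight factor for fair sharing against a {\em fixed} distribution of attacks approaches $2$. So, the selfishness of the attackers reduces the price paid for that of the defenders.

\item \underline{Sharing schemes.} For identical defenders, fair sharing has the best worst-case equilibrium, on every instance, among all schemes whose payments depend only on the set of catchers (Theorem~\ref{thm:schemes}).

\item \underline{Complexity.} For identical defenders, a worst Nash equilibrium is found by Linear Programming. For two defenders with different lists, finding any Nash equilibrium is $\PPAD$-hard (Theorem~\ref{thm:ppad}).

The main question of~\cite{MMP08} concerns the {\em best} equilibrium. For subnetworks, we determine its complexity: it is $\ER$-complete for two identical defenders (Theorem~\ref{thm:er}), and its approximation threshold for an unrestricted number of identical defenders is exactly $e/(e-1)$ (Theorem~\ref{thm:approx}). For links, recognizing Defense-Optimal graphs is $\NP$-complete for every fixed $\delta\geq2$ (Theorem~\ref{thm:graphs}).
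\end{itemize}

The reductions for Theorems~\ref{thm:ppad}, \ref{thm:er} and~\ref{thm:approx} use large subnetworks. We do not claim these three hardness results for links.

\subsection{Related Work and Comparison}

The closest work is~\cite{MMP08}. We take from it the game, the equilibrium conditions, and the characterization of Defense-Optimal graphs. Its hardness proof uses $\delta=|V|/3$ defenders. With one defender, the game is essentially constant-sum and is solved by Linear Programming; see~\cite{MMPPS06} for links and~\cite{ADMS19} for connected subgraphs. Different games with several defenders are studied in~\cite{LSV15}.

The worst equilibrium in Theorem~\ref{thm:worst} is symmetric. This parallels the {\it Fully Mixed Nash Equilibrium Conjecture} for selfish routing~\cite{GLMMS05,LMMRSV03}, which is false in its general form~\cite{FV07}.

Once the attack distribution is fixed, the defenders play a {\it covering game}, whose Price of Anarchy under fair sharing is $2-1/\delta$ (cf.~\cite{BT17,V02}). Gairing~\cite{G09} reaches $e/(e-1)$ by changing the sharing rule. Collet and Korman~\cite{CK18} change it to make a symmetric equilibrium optimal among symmetric profiles. We keep the rule and bound all equilibria. Adding up the deviation inequalities of the players is a standard step~\cite{R15,V02}; what we add is the use of the common hitting probability that the attackers enforce, through Lemma~\ref{lem:main}. The constant $e/(e-1)$ also arises in the work of Jiang {\it et al.}~\cite{JPQST13}, for the best independent randomization of defenders with a common objective.

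Many decision problems about equilibria are $\ER$-complete for three players with arbitrary payoffs~\cite{BM16,GMVY18,SS17}. In our game, all payoffs are dictated by one set system, and one equilibrium is easy to find. We borrow the idea of obtaining squares from reciprocals from~\cite{AAM22}, that of shrinking the range of the variables from~\cite{MS21}, and that of destroying unwanted equilibria with an extra strategy from~\cite{CS08,GZ89}.

\subsection{Road Map}

Section~\ref{sec:background} recalls the results we use, and Section~\ref{sec:lemma} proves an inequality about fair shares. The game is defined in Section~\ref{sec:game}. Worst-case equilibria are determined in Section~\ref{sec:worst}. Section~\ref{sec:two} develops a tool for games with two defenders. Best-case equilibria are the subject of Section~\ref{sec:best}, and Section~\ref{sec:end} lists open problems. We write $[n]=\{1,\ldots,n\}$.

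\section{Background and Preliminaries}\label{sec:background}

\subsection{Fractional Covers and Packings}

Let $\cS$ be a list of subsets of $V$ whose union is $V$; repetitions are allowed. A {\it Fractional Cover} is a function $f:\cS\to\mathbb{R}_{\ge0}$ with $\sum_{S\ni v}f(S)\ge1$ for each $v\in V$. A {\it Fractional Packing} is a function $g:V\to\mathbb{R}_{\ge0}$ with $\sum_{v\in S}g(v)\le1$ for each $S\in\cS$. By duality, the minimum total weight of a cover equals the maximum total weight of a packing. This is the {\it fractional cover number} $\rho\geq1$. An optimal pair is computable in polynomial time and satisfies
\begin{equation}\label{eq:slack}
g(v)>0\ \Longrightarrow\ \sum_{S\ni v}f(S)=1,
\qquad\qquad
f(S)>0\ \Longrightarrow\ \sum_{v\in S}g(v)=1 .
\end{equation}
For the edges of a graph, $\rho$ equals $|V|$ minus the maximum weight of a Fractional Matching~\cite{SU97}.

\subsection{Three Hard Problems}

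The class $\ER$ consists of the problems reducible in polynomial time to deciding an existential sentence over the reals. It contains $\NP$.

\begin{proposition}[Abrahamsen, Adamaszek and Miltzow~\cite{AAM22}]\label{prop:inv}
The following problem {\sf ETR-INV} is $\ER$-complete: given equations of the forms $z=1$, $z+z'=z''$ and $zz'=1$, decide whether they have a solution with all variables in $[1/2,2]$.
\end{proposition}

\begin{proposition}[Feige~\cite{F98}]\label{prop:feige}
Fix $\gamma>0$. Given an integer $\delta$ and a list of subsets of $V$, each of size $|V|/\delta$, it is $\NP$-hard to distinguish the case where $\delta$ of them partition $V$ from the case where any $\delta$ of them cover at most $(1-1/e+\gamma)|V|$ elements.
\end{proposition}

\begin{proposition}[Chen, Deng and Teng~\cite{CDT09}]\label{prop:cdt}
The following problem is $\PPAD$-hard. Given are an integer $1/\kappa$ in unary and a matrix $C\in[0,1]^{N\times N}$ whose entries are multiples of $\kappa$. Find a probability vector $y$ such that $y_i>0$ implies $(Cy)_i\ge\max_k(Cy)_k-\kappa$.
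\end{proposition}

The result in~\cite{CDT09} is about well-supported equilibria, with inverse polynomial error, of a bimatrix game $(P,Q)$. The usual symmetrization gives the form above. Rescale the payoffs into $[1/2,1]$, round them, and take $C=\left(\begin{smallmatrix}0&P\\Q^{T}&0\end{smallmatrix}\right)$. For $\kappa<1/8$, each half of a solution $y$ has mass at least $1/4$. So, the normalized halves form a $4\kappa$-well-supported equilibrium of the rounded game.

\section{An Analytic Lemma}\label{sec:lemma}

Consider $\delta$ independent events with probabilities $p_1,\ldots,p_\delta$. Let $h=1-\prod_k(1-p_k)$ be the probability that at least one occurs. Let $N_j$ count the occurring events other than the $j$th, and set $\pi_j=\mathbb{E}[1/(1+N_j)]$. Since $1/(1+N_j)=\int_0^1(1-t)^{N_j}\,dt$, independence gives
\begin{equation}\label{eq:integral}
\pi_j=\int_0^1\prod_{k\ne j}(1-tp_k)\,dt .
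\end{equation}
Integrating the derivative of $\prod_k(1-tp_k)$ over $[0,1]$ recovers an identity from~\cite{MMP08}:
\begin{equation}\label{eq:sum}
\sum_j p_j\pi_j=h .
\end{equation}
We need lower bounds on the shares $\pi_j$ in terms of $h$ alone. We prove:

\begin{lemma}\label{lem:main}
Assume that $h>0$, and define $p\in(0,1]$ by $(1-p)^\delta=1-h$. Then:
\begin{enumerate}
\item[{\sf (i)}] $\sum_j\pi_j\ge h/p$, with equality only if $p_1=\cdots=p_\delta=p$.
\item[{\sf (ii)}] If $h<1$, then $\pi_j\ge h/\ln\frac1{1-h}$ for each $j\in[\delta]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $t\in(0,1)$. Put $c_k=1-tp_k>0$, and let $c$ be the geometric mean of $c_1,\ldots,c_\delta$. Two applications of the arithmetic-geometric mean inequality give
\[
\frac{1-t}{c}+\frac{t(1-p)}{c}\ \le\ \frac1\delta\sum_k\frac{1-t}{c_k}+\frac1\delta\sum_k\frac{t(1-p_k)}{c_k}\ =\ 1 ,
\]
so that $c\ge1-tp$. A third application gives
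\[
\sum_j\prod_{k\ne j}c_k\ \ge\ \delta\,c^{\delta-1}\ \ge\ \delta\,(1-tp)^{\delta-1},
\]
where the first inequality is strict unless all $p_k$ are equal. The integral of the right-hand side over $[0,1]$ is $h/p$. By~(\ref{eq:integral}), this proves {\sf (i)}.

For {\sf (ii)}, the weighted arithmetic-geometric mean inequality gives $c_k\ge(1-p_k)^t$. Hence,
\[
\pi_j\ \ge\ \int_0^1(1-h)^t\,dt\ =\ \frac{h}{\ln\frac1{1-h}},
\]
as needed.
\end{proof}

\section{Game-Theoretic Framework}\label{sec:game}

\subsection{The Strategic Game}

An instance consists of a set $V$ of {\it hosts}, an integer $\alpha\ge1$, and explicit lists $\cS_1,\ldots,\cS_\delta$ of subsets of $V$. Every host belongs to a set in some list.
\begin{itemize}
\item Each of $\alpha$ attackers picks a host. Defender $j$ picks a set from $\cS_j$; she {\it hits} the hosts in it and {\it misses} the others.
\item An attacker receives $1$ if no defender hits her host, and $0$ otherwise.
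\item For each attacker on a host hit by $k\ge1$ defenders, each of these defenders receives $1/k$.
\end{itemize}

Fix a mixed profile $\sigma$. Let $w$ be the average of the attackers' mixed strategies, and call $v$ {\it attacked} if $w(v)>0$. Let $p_j(v)$ be the probability that defender $j$ hits $v$. Denote as $\Hit(v)$ and $\Prop_j(v)$ the quantities $h$ and $\pi_j$ of Section~\ref{sec:lemma} for $p_1(v),\ldots,p_\delta(v)$, and put $\MinHit_\sigma=\min_v\Hit(v)$.

\subsection{Nash Equilibria}

An attacker who picks $v$ expects $1-\Hit(v)$. A defender $j$ who picks $S$ expects $\alpha\sum_{v\in S}w(v)\Prop_j(v)$. So, as in~\cite[Section 5.1]{MMP08}, $\sigma$ is a Nash equilibrium exactly when:
\begin{enumerate}
\item[{\sf (1)}] Every attacked host $v$ has $\Hit(v)=\MinHit_\sigma$.
\item[{\sf (2)}] Every set in the support of defender $j$ maximizes $\sum_{v\in S}w(v)\Prop_j(v)$ over $S\in\cS_j$.
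\end{enumerate}
These conditions do not involve $\alpha$. Since~(\ref{eq:integral}) is the integral of a univariate polynomial, they can be verified in polynomial time for a rational profile.

In a Nash equilibrium, the expected fraction of attackers caught is $\MinHit_\sigma$. This is positive, because some defender is able to hit an attacked host. The {\it Defense-Ratio} is $\DR_\sigma=1/\MinHit_\sigma$. We observe:

\begin{lemma}\label{lem:deviate}
Let $\sigma$ be a Nash equilibrium. For each defender $j$, take any mixed strategy, and let $q_j(v)$ be the probability that it hits $v$. Then,
\[
\MinHit_\sigma\ \ge\ \sum_vw(v)\sum_jq_j(v)\,\Prop_j(v).
\]
\end{lemma}

\begin{proof}
By Condition {\sf (2)}, the right-hand side does not decrease when each $q_j$ is replaced by $p_j$. By~(\ref{eq:sum}) and Condition {\sf (1)}, it then equals $\MinHit_\sigma$.
\end{proof}

\subsection{The Centralized Optimum}

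Let $\OPT$ be the largest minimum hitting probability achieved by a probability distribution on $\cS_1\times\cdots\times\cS_\delta$. This is the protection available to a planner who may correlate the defenders. Let
\[
\lambda=\max\ \min_v\sum_jq_j(v),
\]
where the maximum is over the mixed strategies of the defenders, with $q_j$ as in Lemma~\ref{lem:deviate}. By the Union Bound, $\OPT\le\min\{1,\lambda\}$. For identical defenders, $\lambda=\delta/\rho$.

\section{Worst-Case Nash Equilibria}\label{sec:worst}

\subsection{Identical Defenders}

Take an optimal Fractional Cover $f$ and an optimal Fractional Packing $g$. In the {\it canonical profile}, every defender plays $f/\rho$ and every attacker plays $g/\rho$. We show:

\begin{theorem}\label{thm:worst}
Assume that the defenders are identical. Then, every Nash equilibrium $\sigma$ satisfies
\[
\MinHit_\sigma\ \ge\ 1-\Big(1-\frac1\rho\Big)^{\delta}.
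\]
Equality holds if and only if every defender hits every attacked host with probability $1/\rho$. The canonical profile is a Nash equilibrium with equality, and it is computable in polynomial time.
\end{theorem}

\begin{proof}
Put $h=\MinHit_\sigma>0$, and define $p$ by $(1-p)^\delta=1-h$. The strategy $f/\rho$ hits every host with probability at least $1/\rho$. Use it for all defenders in Lemma~\ref{lem:deviate}. All attacked hosts have the same hitting probability $h$, so Lemma~\ref{lem:main}~{\sf (i)} yields
\[
h\ \ge\ \frac1\rho\sum_vw(v)\sum_j\Prop_j(v)\ \ge\ \frac1\rho\cdot\frac hp .
\]
Hence $p\ge1/\rho$, which is the claimed bound. If $p=1/\rho$, then Lemma~\ref{lem:main}~{\sf (i)} is tight at every attacked host $v$, so that $p_j(v)=1/\rho$ for all $j$. The converse follows from Condition {\sf (1)}.

Consider now the canonical profile. Each defender hits each host with probability at least $1/\rho$. By~(\ref{eq:slack}), this is an equality on the attacked hosts, and Condition {\sf (1)} follows. It also follows that $\Prop_j$ is constant on the attacked hosts. So, the utility of a set $S$ is proportional to $\sum_{v\in S}g(v)$. This sum is at most $1$, and by~(\ref{eq:slack}) it equals $1$ on the support of $f$. Condition {\sf (2)} follows.
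\end{proof}

By Bernoulli's inequality, $(1-1/\rho)^\delta\le(\rho-1)/(\rho-1+\delta)$. Together with the bound on $\OPT$, this implies:

\begin{corollary}
For identical defenders, every Nash equilibrium $\sigma$ satisfies
\[
\max\Big\{1,\frac\rho\delta\Big\}\ \le\ \DR_\sigma\ \le\ \frac{\rho}{\delta}+1-\frac1\delta .
\]
\end{corollary}

\subsection{Arbitrary Defenders}

We continue to show:

\begin{theorem}\label{thm:general}
For arbitrary lists, every Nash equilibrium $\sigma$ satisfies
\[
\MinHit_\sigma\ \ge\ 1-e^{-\lambda}\ \ge\ \Big(1-\frac1e\Big)\,\OPT .
\]
The constant $1-1/e$ is best possible, even for identical defenders on graphs.
\end{theorem}

\begin{proof}
Put $h=\MinHit_\sigma$. For the first inequality, we may assume that $h<1$. Apply Lemma~\ref{lem:deviate} to strategies attaining $\lambda$. Lemma~\ref{lem:main}~{\sf (ii)} gives $h\ge\lambda h/\ln\frac1{1-h}$, so that $h\ge1-e^{-\lambda}$. The function $1-e^{-\lambda}$ is concave and increasing, so it is at least $(1-1/e)\min\{1,\lambda\}$. This gives the second inequality.

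On a graph consisting of $\delta$ disjoint edges, $\OPT=1$ and $\rho=\delta$. The canonical profile catches the fraction $1-(1-1/\delta)^\delta$, which tends to $1-1/e$.
\end{proof}

\subsection{Alternative Reward-Sharing Schemes}

A {\it scheme} specifies a payment $\varphi(j,J)\ge0$ for all $j\in J\subseteq[\delta]$. Defender $j$ receives it for each attacker who is caught by exactly the defenders in $J$. The payments need not be symmetric or add up to $1$. Priorities, weighted shares and marginal contributions are examples.

\begin{theorem}\label{thm:schemes}
Assume that the defenders are identical. Then, the canonical profile is a Nash equilibrium under every scheme. Hence, on every instance, fair sharing minimizes the worst-case Defense-Ratio over all schemes.
\end{theorem}

\begin{proof}
The scheme does not affect the attackers. In the canonical profile, the set of defenders other than $j$ who hit an attacked host has the same distribution for all attacked hosts. So, the utility of a set $S$ for defender $j$ is again $\sum_{v\in S}g(v)$ times a non-negative constant, and~(\ref{eq:slack}) applies. The second claim now follows from Theorem~\ref{thm:worst}.
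\end{proof}

One might hope to gain by penalizing collisions. For two defenders, any symmetric penalty destroys the guarantee:

\begin{proposition}
Let $\delta=2$. Pay $1$ to a lone catcher and $\kappa\in[0,1/2)$ to each of two catchers. Then, some instance with identical defenders has a Nash equilibrium $\sigma$ with $\MinHit_\sigma<1-(1-1/\rho)^2$.
\end{proposition}

\begin{proof}
For a small rational $h>0$, there is a rational $q$ with
\[
1-\sqrt{1-h}\ <\ q\ \le\ \frac{h}{2-(1-\kappa)h},
\]
since the two bounds are $h/2+h^2/8+O(h^3)$ and $h/2+(1-\kappa)h^2/4+O(h^3)$. Let $D$ be a common denominator of $h$ and $q$, and let $V=\{1,2\}\times\mathbb{Z}_D$. List the sets $\{1\}\times I$ and $\{2\}\times I$ for all cyclic intervals $I$ of length $hD$, and the sets $\{1,2\}\times I$ for all cyclic intervals $I$ of length $qD$. Then $\rho\le1/q$, so that $h<1-(1-1/\rho)^2$.

Let the attackers play uniformly, and let defender $j$ play uniformly on the sets $\{j\}\times I$. Every host is hit with probability $h$. A defender earns $h/2$ per attacker. She earns less on the side of the other defender, and she earns $q(2-(1-\kappa)h)/2\le h/2$ with a set of the third kind. So, this profile is a Nash equilibrium.
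\end{proof}

\section{Two Defenders}\label{sec:two}

Let $\delta=2$, and let $a(v)$ and $b(v)$ be the probabilities that defenders $1$ and $2$ miss $v$. The attackers maximize $a(v)b(v)$. Since $\Prop_1(v)=(1+b(v))/2$, defender $1$ picks sets $S$ that minimize the {\it loss} $\sum_{v\notin S}w(v)(1+b(v))$; the same holds for defender $2$ with $a$ in place of $b$. It is convenient to first allow miss probabilities other than $0$ and $1$ for pure strategies.

\subsection{Site Games}

\begin{definition}
A {\em site game} consists of two probability simplices, with points $x$ and $y$, and finitely many {\em sites} $s$, each with affine functions $a_s(x)$ and $b_s(y)$ taking values in $(0,1]$. It has {\em granularity} $D$ if the values at the corners $e_i$ are multiples of $1/D$. An {\em equilibrium} consists of $x$, $y$ and non-negative weights $w_s$, not all zero, such that:
\begin{enumerate}
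\item[{\sf (S1)}] Every site with $w_s>0$ maximizes $a_s(x)b_s(y)$. The maximum is called the {\em level}.
\item[{\sf (S2)}] The point $x$ minimizes $\sum_sw_s(1+b_s(y))\,a_s(x')$ over all $x'$.
\item[{\sf (S3)}] The point $y$ minimizes $\sum_sw_s(1+a_s(x))\,b_s(y')$ over all $y'$.
\end{enumerate}
\end{definition}

The {\it realization} of a site game with granularity $D$ is the following instance.
\begin{itemize}
\item The hosts of site $s$ are the tuples $(s,\xi,\zeta,T)$, where $\xi,\zeta\in\mathbb{Z}_D$ and $T$ is one of the $28$ two-element subsets of $[8]$. (The label $T$ is used only in Section~\ref{sec:best}.)
\item Defender $1$ has a set $X_{i,\ell}$ for each corner $e_i$ and each $\ell\in\mathbb{Z}_D$. It misses exactly the hosts with $((\ell+\xi)\bmod D)<D\,a_s(e_i)$.
\item Defender $2$ has sets $Y_{i,\ell}$. The set $Y_{i,\ell}$ misses exactly the hosts with $((\ell+\zeta)\bmod D)<D\,b_s(e_i)$.
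\end{itemize}
No site of ours will have $a_s\equiv b_s\equiv1$, so every host lies in some set. A profile {\it projects} to a triple $(x,y,w)$ by summing over $\ell,\xi,\zeta$ and $T$. A triple is {\it spread} to a profile by normalizing $w$ and choosing $\ell,\xi,\zeta$ and $T$ uniformly. We prove:

\begin{lemma}\label{lem:real}
{\sf (i)} A Nash equilibrium $\sigma$ of the realization projects to an equilibrium of level $1-\MinHit_\sigma$. Moreover, $a(v)=a_s(x)$ and $b(v)=b_s(y)$ for each attacked host $v$ of a site $s$. {\sf (ii)} An equilibrium of level $m$ spreads to a Nash equilibrium with minimum hitting probability $1-m$.
\end{lemma}

\begin{proof}
For {\sf (i)}, consider the hosts $v$ of a site $s$. The value $a(v)$ depends only on $\xi$ and has average $a_s(x)>0$. The value $b(v)$ depends only on $\zeta$ and has average $b_s(y)>0$. Hence $a_s(x)b_s(y)\le1-\MinHit_\sigma$. An attacked host maximizes the product, and so it maximizes both factors. Thus, it has $a(v)\ge a_s(x)$ and $b(v)\ge b_s(y)$.

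If defender $1$ draws $i$ from $x'$ and $\ell$ uniformly, then she misses every host of $s$ with probability $a_s(x')$. This deviation does not reduce her loss. Writing $s(v)$ for the site of $v$, we obtain
\[
\sum_vw(v)(1+b(v))\,a(v)\ \le\ \sum_vw(v)(1+b(v))\,a_{s(v)}(x') .
\]
The choice $x'=x$ forces $a(v)=a_{s(v)}(x)$ on all attacked hosts. In the same way, $b(v)=b_{s(v)}(y)$ on them. This gives {\sf (S1)}. The displayed inequality becomes {\sf (S2)}, and its counterpart for defender $2$ becomes {\sf (S3)}.

For {\sf (ii)}, every host of $s$ is missed by both defenders with probability $a_s(x)b_s(y)$. The loss of $X_{i,\ell}$ is $\sum_sw_s(1+b_s(y))a_s(e_i)$, and similarly for $Y_{i,\ell}$. So, {\sf (S1)}--{\sf (S3)} give Conditions {\sf (1)} and {\sf (2)}.
\end{proof}

\subsection{Grouped Site Games}\label{sec:grouped}

Two sites may look the same to the attackers and yet offer different shares to the defenders. We use this to turn a tiny preference of the attackers into a strong preference of defender $2$.

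Fix $N\ge100$, and put $\mu=1/64$ and $\varepsilon=N^{-9}$. Let $x$ and $y$ be probability vectors on $[N]$, and set
\[
A_i(x)=1+\varepsilon+\frac12\Big(\frac1N-x_i\Big),\qquad
B_i(y)=1+\frac1{N^2}\Big(\frac1N-y_i\Big).
\]
In a {\it grouped} site game, the sites are divided into $N$ groups, and a site $s$ in group $i$ has
\[
a_s=\theta_s\,(A_i+\varepsilon L_s),\qquad b_s=\theta'_s\,(B_i+\varepsilon K_s).
\]
Here, $L_s(x)$ and $K_s(y)$ are affine functions with absolute value at most $2$, and $(\theta_s,\theta'_s)$ is one of the three pairs in the table below. In each case, $\theta_s\theta_s'=\mu$. Since $0<a_s\le1.1\,\theta_s$ and $0<b_s\le1.1\,\theta_s'$, all values are at most $1/2$, and the ratio
\[
r_s=\frac{\theta'_s\,(1+a_s(x))}{\theta_s\,(1+b_s(y))}
\]
lies in the indicated range for all $x$ and $y$.
\begin{center}
\begin{tabular}{l|c|c}
Kind of site & $(\theta_s,\theta_s')$ & Range of $r_s$\\ \hline
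{\it plain} & $(1/4,\ 1/16)$ & $[1/5,\ 1/3]$\\
{\it reference} & $(1/8,\ 1/8)$ & $[4/5,\ 5/4]$\\
{\it test} & $(1/16,\ 1/4)$ & $[3,\ 5]$
\end{tabular}
\end{center}

Given $x$ and $y$, we replace the weights $w_s$ by $\omega_s=w_s\theta_s(1+b_s(y))$. Let $\Omega_i$ be the sum of $\omega_s$ over group $i$. Define
\begin{align*}
G_i&=\Omega_i-E_i, & E_i&=2\varepsilon\sum_s\omega_sL_s(e_i),\\
G'_i&=\sum_{s\text{ in group }i}r_s\omega_s-E'_i, & E'_i&=\varepsilon N^2\sum_sr_s\omega_sK_s(e_i).
\end{align*}
At the corner $e_i$, the sum in {\sf (S2)} is a constant minus $G_i/2$, and the sum in {\sf (S3)} is a constant minus $G_i'/N^2$. Hence, {\sf (S2)} and {\sf (S3)} say that
\begin{equation}\label{eq:gains}
x_i>0\ \Longrightarrow\ G_i=\max_kG_k,\qquad\qquad y_i>0\ \Longrightarrow\ G'_i=\max_kG'_k .
\end{equation}
If $\sum_s\omega_s\le N$, then
\begin{equation}\label{eq:errors}
|E_i|\le4\varepsilon N<0.01\qquad\text{and}\qquad|E_i'|\le10\,\varepsilon N^3<0.01 .
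\end{equation}

\subsection{Complexity for Different Lists}

We show:

\begin{theorem}\label{thm:ppad}
Computing a Nash equilibrium is $\PPAD$-hard for two defenders with different lists of subnetworks.
\end{theorem}

\begin{proof}
Take $C$ and $\kappa$ as in Proposition~\ref{prop:cdt}, with $N\ge100$. For each $k\in[N]$, group $i$ has a plain site with $K_s=(Cy)_k$. It also has a test site with $K_s=(Cy)_i+\kappa$. All functions $L_s$ are zero. The granularity is polynomial in $N$ and $1/\kappa$, so the realization has polynomial size. By Lemma~\ref{lem:real}, each of its Nash equilibria projects to an equilibrium $(x,y,w)$. Scale the weights so that $\max_i\Omega_i=1$.

Assume that $x_i=0$ for some $i$, and choose $k$ with $x_k\ge1/N$. The value $a_sb_s/\mu$ is at least $(1+\frac1{2N})(1-N^{-2})$ in group $i$. In group $k$, it is at most $(1+\varepsilon)(1+N^{-3}+2\varepsilon)$, which is smaller. So, $G_k=\Omega_k=0$, in contradiction to~(\ref{eq:gains}). Hence $x$ has full support, and $\Omega_i=1$ for all $i$.

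Now let $k$ maximize $(Cy)_k$. By {\sf (S1)}, only the test site has positive weight in group $k$, so that $G'_k\ge2.99$. If $(Cy)_i+\kappa<(Cy)_k$, then only plain sites have positive weight in group $i$. In that case, $G'_i\le0.35$, and so $y_i=0$. Thus, $y$ solves the problem of Proposition~\ref{prop:cdt}.
\end{proof}

The proof does not need the equilibrium exactly. From a sufficiently close rational approximation of $y$, we obtain a solution for $2\kappa$ by discarding the tiny entries and normalizing.

\section{Best-Case Nash Equilibria}\label{sec:best}

\subsection{Exact Complexity}

We show:

\begin{theorem}\label{thm:er}
For two identical defenders with a given list of subnetworks, it is $\ER$-complete to decide whether some Nash equilibrium has Defense-Ratio at most a given rational bound. This holds even for the fixed bound $64/63$.
\end{theorem}

Membership in $\ER$ is immediate from Conditions {\sf (1)} and {\sf (2)}. The hardness proof has three steps. We rewrite {\sf ETR-INV} in terms of reciprocals, encode the result in a site game, and finally force two identical defenders into the two roles of that game.

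\subsubsection{Reciprocal Systems}

A {\it reciprocal system} in variables $u_1,\ldots,u_n$ consists of linear equations and of {\it reciprocal equations} $\frac1{1+u_k}+\frac1{1+u_l}=2$.

\begin{lemma}\label{lem:recip}
From an instance of {\sf ETR-INV} and an integer $1/\eta\ge1000$, one can compute in polynomial time a reciprocal system with the following properties:
\begin{enumerate}
\item[{\sf (i)}] The numbers of variables and equations do not depend on $\eta$. Each linear equation has at most three variables, coefficients of absolute value at most $4$, and a constant term of absolute value at most $9\eta$. All these numbers are multiples of $\eta$.
\item[{\sf (ii)}] If the instance is solvable, then the system has a solution with all $|u_i|\le32\eta$.
\item[{\sf (iii)}] If the system has a solution with all $|u_i|<1/4$, then the instance is solvable.
\end{enumerate}
\end{lemma}

\begin{proof}
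Write $zz'=1$ as $(z+z')^2-(z-z')^2=4$. Write $z\in[1/2,2]$ as $(4z-5)^2+\hat z^2=9$, with a new variable $\hat z$. Give a name to each squared expression and to each square. We obtain an equivalent system of linear equations and equations $z'=z^2$, all of whose real solutions lie in $[-16,16]$. Substitute $u=\eta z$ for each variable $z$. This multiplies the constant terms by $\eta$ and turns $z'=z^2$ into $\eta u'=u^2$.

On the interval $(-1/2,1/2)$, a reciprocal equation says that $u_l=\psi(u_k)$, where $\psi(u)=-u/(1+2u)$. The function $\psi$ is injective, and
\[
\psi(u)+\psi(-u)=\frac{4u^2}{1-4u^2}=2\,\psi(-2u^2).
\]
So, we may replace $\eta u'=u^2$ by the following equations, with five new variables:
\[
v_1=-u,\quad v_2=-2\eta u',\quad v_3=\psi(u),\quad v_4=\psi(v_1),\quad v_5=\psi(v_2),\quad v_3+v_4=2v_5 .
\]
If $|u|,|u'|\le16\eta$, then the new variables have absolute value at most $32\eta$. The three properties follow.
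\end{proof}

\subsubsection{Equilibria of a Prescribed Level}

\begin{proposition}\label{prop:level}
From an instance of {\sf ETR-INV}, one can compute in polynomial time a grouped site game of polynomial granularity which has an equilibrium of level exactly $\mu$ if and only if the instance is solvable.
\end{proposition}

\begin{proof}
Choose $N\ge100$ exceeding, by at least two, the numbers of variables and of equations in Lemma~\ref{lem:recip}. Apply that lemma with $\eta=N^{-7}$. We identify the variable $u_i$ with
\[
B_i(y)-1=\frac1{N^2}\Big(\frac1N-y_i\Big).
\]
Group $N$ consists of one reference site. Each group $i<N$ consists of one plain site and one test site. All functions $L_s$ and $K_s$ are zero, with the following exceptions at the test site $s$ of group $i$:
\begin{itemize}
\item If the $i$th equation is linear, then $K_s(y)$ is the difference of its two sides.
\item If it is the reciprocal equation for $u_k$ and $u_l$, then $L_s(x)=A_k(x)+A_l(x)-2$.
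\end{itemize}
These functions have absolute value at most $2$, and the granularity is polynomial in $N$. For all $x$ and $y$, we have $\sum_iu_i=0$ and
\begin{equation}\label{eq:budget}
\sum_iA_i=N+N^{-8},\qquad\qquad\sum_i\frac1{B_i}=N+\Phi,\quad\text{where}\quad\Phi=\sum_i\frac{u_i^2}{1+u_i}.
\end{equation}

Assume first that there is an equilibrium of level $\mu$. Scale it so that $\max_i\Omega_i=1$. We proceed in three steps.
\begin{itemize}
\item {\it The vector $x$ has full support.} The plain and reference sites show that $A_iB_i\le1$ for all $i$. If $x_i=0$, then $A_iB_i\ge(1+\frac1{2N})(1-N^{-2})>1$, a contradiction. By~(\ref{eq:gains}), all $G_i$ are therefore equal. By~(\ref{eq:errors}), $\Omega_i\ge0.98$ for all $i$.

\item {\it The vector $y$ has full support.} Each group $i$ has a site of positive weight, and this site has $(A_i+\varepsilon L_s)(B_i+\varepsilon K_s)=1$. One of $L_s$ and $K_s$ is identically zero. Hence $A_iB_i\ge1-3\varepsilon$, so that $1/B_i\le A_i+4\varepsilon$. By~(\ref{eq:budget}), $\Phi\le5N^{-8}$. So, $|u_i|\le3N^{-4}$ and $y_i=1/N-N^2u_i>0$ for all $i$. By~(\ref{eq:gains}), all $G'_i$ are equal.

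\item {\it The equations hold.} The reference site gives $0.77\le G'_N\le1.26$. If only the plain site of a group $i<N$ had positive weight, then $G_i'\le0.35$. If only its test site had positive weight, then $G_i'\ge2.93$. So, both have positive weight. By {\sf (S1)}, $A_iB_i=1$, and the test site $s$ has $L_s(x)=K_s(y)=0$. Thus $A_i=1/(1+u_i)$ for all $i<N$, and $u$ solves the reciprocal system.
\end{itemize}
By Lemma~\ref{lem:recip}~{\sf (iii)}, the instance is solvable.

Assume now that the instance is solvable. Take a solution $u_1,\ldots,u_n$ with $|u_i|\le32N^{-7}$. Put $u_i=0$ for $n<i\le N-2$, $u_{N-1}=t$ and $u_N=-\sum_{i<N}u_i$. For $t=0$, we have $\Phi\le2N(32N^{-6})^2<N^{-8}$. For $t=2N^{-4}$, we have $\Phi>N^{-8}$. Choose an intermediate $t$ with $\Phi=N^{-8}$; then $|u_i|\le3N^{-4}$ for all $i$. Set
\[
y_i=\frac1N-N^2u_i,\qquad\qquad x_i=\frac1N+2\Big(1+\varepsilon-\frac1{1+u_i}\Big).
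\]
These are probability vectors with full support, and they give $B_i=1+u_i=1/A_i$. All $L_s(x)$ and $K_s(y)$ vanish. So, $a_sb_s=\mu$ at every site, and {\sf (S1)} holds for any weights.

It remains to find weights with $G_i=G_N$ and $G'_i=G'_N$ for all $i<N$. Give the reference site the weight $\omega_s=1$, and denote its ratio as $r_N$. In group $i<N$, denote the weight and ratio of the plain site as $\omega_i,r_i$, and those of the test site as $\omega_i',r_i'$. The required equations are
\[
\omega_i+\omega_i'=R_i:=1+E_i-E_N,\qquad\qquad r_i\omega_i+r_i'\omega_i'=R_i':=r_N+E_i'-E_N' .
\]
The right-hand sides depend only on $\omega'=(\omega_1',\ldots,\omega_{N-1}')$. For $\omega'\in[0,1]^{N-1}$, the bounds~(\ref{eq:errors}) apply, so that $R_i\in[0.98,1.02]$ and $R_i'\in[0.78,1.27]$. Hence, the continuous map
\[
\omega'\ \longmapsto\ \Big(\frac{R_i'-r_iR_i}{r_i'-r_i}\Big)_{i<N}
\]
sends $[0,1]^{N-1}$ into $(0,1/2)^{N-1}$. By Brouwer's Theorem, it has a fixed point $\omega'$. Together with $\omega_i=R_i-\omega_i'>0$, this solves the equations, as needed.
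\end{proof}

\subsubsection{Separation of the Roles}

\begin{proposition}\label{prop:roles}
Let $\Gamma$ be a site game with granularity $D$ and with all values at most $1/2$. In time polynomial in $D$ and the size of $\Gamma$, one can compute a list with the following property: two identical defenders with this list have a Nash equilibrium $\sigma$ with $\MinHit_\sigma\ge1-\mu$ if and only if $\Gamma$ has an equilibrium of level exactly $\mu$.
\end{proposition}

\begin{proof}
We may assume that $64$ divides $D$. Obtain $\Gamma^+$ from $\Gamma$ by adding two {\it sentinel} sites: $s_1$ with $(a,b)\equiv(\mu,1)$, and $s_2$ with $(a,b)\equiv(1,\mu)$. The list consists of all $X$-sets and $Y$-sets of the realization of $\Gamma^+$, and of eight further sets $Z_1,\ldots,Z_8$. The set $Z_c$ consists of the sentinel hosts whose label $T$ does not contain $c$.

Assume first that $\sigma$ is a Nash equilibrium with $\MinHit_\sigma\ge1-\mu$. The fraction of the sentinel hosts missed by both sets of a pair is as follows:
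\begin{center}
\begin{tabular}{c|c|c|c}
$X$ and $Y$ & two $X$'s or two $Y$'s & $Z$ and either $X$ or $Y$ & two $Z$'s\\ \hline
$=1/64$ & $\ge1/2$ & $\ge1/8$ & $\ge1/28$
\end{tabular}
\end{center}
The expectation of this fraction is at most $\mu=1/64$. So, the defenders pick an $X$-set and a $Y$-set with probability $1$, and $\MinHit_\sigma=1-\mu$. By independence, one defender, say the first, uses only $X$-sets, and the other uses only $Y$-sets. Thus, $\sigma$ is a Nash equilibrium of the realization of $\Gamma^+$. By Lemma~\ref{lem:real}~{\sf (i)}, it projects to an equilibrium $(x,y,w)$ of $\Gamma^+$ with level $\mu$.

Suppose that only sentinel hosts are attacked. By the same lemma, each attacked host has $\Prop_1(v)+\Prop_2(v)=(3+\mu)/2$. A uniformly random $Z$-set hits each sentinel host with probability $3/4$. So, Lemma~\ref{lem:deviate} gives $\MinHit_\sigma\ge9/8$, a contradiction. Hence, some site of $\Gamma$ has positive weight. The sentinels only add constants to the sums in {\sf (S2)} and {\sf (S3)}, and deleting them leaves an equilibrium of $\Gamma$ with level $\mu$.

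Assume now that $\Gamma$ has an equilibrium of level $\mu$. Scale its weights to have sum $1$, and give each sentinel the weight $1$. This is an equilibrium of $\Gamma^+$. By Lemma~\ref{lem:real}~{\sf (ii)}, it spreads to a Nash equilibrium $\sigma$ of the realization, with $\MinHit_\sigma=1-\mu$. We check that defender $1$ does not gain from her additional sets. All losses below are multiplied by the total weight $3$.
\begin{itemize}
\item Her present loss is $2\mu$ on $s_1$, $1+\mu$ on $s_2$, and at most $1/2+\mu$ on the sites of $\Gamma$. The total is less than $7/4$.
\item A $Y$-set misses all hosts of $s_1$, so its loss is at least $2$.
\item A $Z$-set misses a quarter of the hosts of each sentinel, and it misses all other hosts. Its loss is at least $2/4+1/4+1=7/4$.
\end{itemize}
The case of defender $2$ is symmetric. So, $\sigma$ is a Nash equilibrium for the common list.
\end{proof}

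Theorem~\ref{thm:er} now follows from Propositions~\ref{prop:inv}, \ref{prop:level} and~\ref{prop:roles}.

\subsection{Approximation}

\begin{theorem}\label{thm:approx}
Consider identical defenders with a given list of subnetworks, where $\delta$ is part of the input. The smallest Defense-Ratio of a Nash equilibrium can be approximated within the factor $e/(e-1)$ in polynomial time. Approximating it within any smaller constant factor is $\NP$-hard.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:worst} and~\ref{thm:general}, the canonical profile achieves the factor $e/(e-1)$. For hardness, take an instance from Proposition~\ref{prop:feige}. If $\delta$ sets partition $V$, assign them to the defenders, and let the attackers play uniformly. Every defender earns $\alpha/\delta$, and no set of size $|V|/\delta$ earns more. This is a Nash equilibrium with Defense-Ratio $1$. In the other case, the average of $\Hit(v)$ over all hosts is at most $1-1/e+\gamma$ in every profile. So, every Defense-Ratio is at least $1/(1-1/e+\gamma)$.
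\end{proof}

\subsection{Graphs with a Fixed Number of Defenders}

We finally return to links. For $\delta\le|V|/2$, a graph is Defense-Optimal if and only if its vertices can be partitioned into $\delta$ parts of equal size, each spanned by vertex-disjoint edges and odd cycles~\cite[Sections 2.4 and 7.2]{MMP08}. For $\delta=1$, this asks for a Fractional Perfect Matching and is decidable in polynomial time. We show:

\begin{theorem}\label{thm:graphs}
For every fixed $\delta\ge2$, recognizing Defense-Optimal graphs is $\NP$-complete.
\end{theorem}

\begin{proof}
The partition, with its edges and cycles, is a certificate. For hardness, take a {\sf 3-SAT} formula with $n$ variables and $m$ clauses, and build a directed graph as follows.
\begin{itemize}
\item There are nodes $c_0,\ldots,c_m$. Each occurrence of a literal in clause $j$ has a node $o$, with arcs $c_{j-1}\to o\to c_j$.
\item There are nodes $z_0,\ldots,z_n$. Two internally disjoint directed paths, called {\it rails}, lead from $z_{i-1}$ to $z_i$. One visits the positive occurrences of variable $i$, and the other visits its negative occurrences. Consecutive named nodes on a rail are separated by a {\it run} of $2m+1$ new nodes.
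\end{itemize}
Replace each node $v$ by an edge $v^-v^+$, and each arc $u\to v$ by an edge $u^+v^-$. This gives a bipartite graph $H$. Let $k=|V(H)|+1$, which is odd. Join $c_0^-$ to $c_m^+$ by a path $Q_1$ with $k-4m-2$ new vertices. Join $z_0^-$ to $z_n^+$ by a path $Q_2$ with $4m+3$ new vertices. Finally, add $\delta-2$ separate cycles of length $k$. The resulting graph $G$ has $\delta k$ vertices.

Assume first that the formula is satisfiable. Choose a directed path from $c_0$ to $c_m$ through one true occurrence in each clause, and the directed path from $z_0$ to $z_n$ along the rails of the false literals. They yield disjoint paths $P_1$ and $P_2$ in $H$, each with an even number of vertices. The odd cycle $P_1\cup Q_1$ has $k$ vertices and forms one part. The odd cycle $P_2\cup Q_2$, together with the edges $v^-v^+$ of the unused nodes, forms a second part with $k$ vertices. The separate cycles are the other parts.

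Assume now that $G$ is Defense-Optimal. Since $k$ is odd, every part contains an odd cycle. So, $H\cup Q_1\cup Q_2$ contains two disjoint odd cycles, each with at most $k$ vertices. As $H$ is bipartite, they have the form $P_1\cup Q_1$ and $P_2\cup Q_2$, where $P_1$ and $P_2$ are disjoint paths in $H$. The path $P_1$ has at most $4m+2$ vertices, so it cannot traverse a run. Therefore, it contains all vertices $c_j^{\pm}$ and passes through one occurrence in each clause. This confines $P_2$ to the rails, and so $P_2$ traverses one whole rail for each variable. Make the literals of those rails false. The occurrences on $P_1$ lie on the other rails, so they satisfy all clauses.
\end{proof}

\section{Epilogue}\label{sec:end}

The protection that identical selfish defenders guarantee in equilibrium depends only on their number and on the fractional cover number of their list. The protection they may reach in their best equilibrium is larger by a factor of at most $e/(e-1)$, and for subnetworks it is as hard to determine as the solvability of polynomial equations over the reals.

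Three problems remain open for links: ({\it i}) whether the best-equilibrium problem is $\ER$-complete or lies in $\NP$, ({\it ii}) how well it can be approximated, and ({\it iii}) whether an equilibrium can be found in polynomial time when each defender has her own set of links.

\end{document}
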